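\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\DeclareMathOperator{\conv}{conv}

\title{Adversarially Robust Frame Sampling on a Shared Analyzer:\\
Tight Worst-Case Bounds on Irregularity, Latency and Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Video analysis is expensive, so one analyzer often serves many streams and sees
only a few frames of each. Those frames should be evenly spaced, hard to predict,
and processed without long waits. We determine, up to absolute constants, when
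these goals are compatible. Suppose that each frame takes unit time, that the
sampling intervals $t_j$ are known in advance, and that the load is at most
$1-\eta$. Allow each gap to deviate from $t_j$ by $t_p\ge1$ and each frame to wait
for time $w$. This can be guaranteed for every set of streams if
$\eta\,t_p(t_p+w)$ exceeds a large constant, and it cannot if this product is
below a small one. In particular, irregularities of order $\eta^{-1/2}$ remove all
waiting, however many streams there are and however long their intervals. We also
find the sharp dependence on the longest interval. Our schedules are random, and
they miss any sets of frames $S_j$ fixed in advance with probability at most
$\exp(-c\sum_j\min(t_p,t_j)|S_j|/t_j^2)$. When $t_j\ge16t_p$, a stream with an
analyzer of its own could improve its exponent only by a constant factor. We prove
existence and do not claim an efficient implementation.
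\end{abstract}

\section{Introduction}

Video analysis services run large neural networks on a small fraction of the
frames that they receive. Evenly spaced frames suit the downstream algorithms
best, but their positions are predictable. Hosseini et al.\ \cite{hosseini} took
control of the output of a commercial service by inserting images at those
positions. In response, Li and Wang \cite{liwang} formulated uniformity and
randomness requirements for a sampler. They met them with a reflected random walk,
whose gaps stay within a threshold $t_p$ of the target and which misses a fixed
set of frames with exponentially small probability.

Their sampler treats one video in isolation. However, frames are dropped in order
to save computation, and the saving is realized when many streams share an
analyzer that runs close to capacity. The streams then interfere. If many slow
streams are sampled independently, their union resembles a Poisson process, and at
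load $1-\eta$ a frame typically waits for a time of order $1/\eta$ \cite{kingman}.
The streams can use their irregularities to make room for each other. It is not
clear how much this gains, or whether a schedule coordinated so closely can remain
unpredictable.

This paper answers both questions. Let one frame take unit time, let the intervals
be at most $T$, and put
\begin{equation}\label{eq:delta}
\Delta(p)=\min\Big\{\frac1{\eta p},\ \sqrt{\frac Tp}\Big\},
\qquad J=\min\big\{\eta^{-1/2},\ T^{1/3}\big\},
\end{equation}
with $1/0=\infty$. We prove that a threshold $t_p\ge1$ and a waiting time $w$ can
be guaranteed for every set of streams if $t_p+w\ge C\Delta(t_p)$, and cannot if
$t_p+w\le c\Delta(t_p)$. Here and below, $c$ and $C$ are positive absolute
constants that may change from line to line. With unrestricted intervals, the best
worst-case waiting time is therefore of order $1/(\eta t_p)$ as long as
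$t_p\le c\eta^{-1/2}$, and it is zero once $t_p\ge C\eta^{-1/2}$. Robustness does
not change this trade-off. Our schedules give each stream an exponential security
bound, and the exponents add up when several streams are attacked together.

Earlier work controls other measures of regularity. Tijdeman's theorem
\cite{tijdeman} bounds the cumulative error of each stream at full load, but
allows a gap to be off by about a whole interval. Kempe, Schulman and Tamuz
\cite{kst} and Frisch, Hann-Caruthers and Vahidi Ferdowsi \cite{frisch} bound the
ratio of the longest gap to the shortest, and the latter show that it can tend to
$1$ as all rates tend to $0$. Brakerski and Patt-Shamir \cite{bps} trade jitter
against a lengthening of the intervals. Pinwheel scheduling bounds the gaps from
above only \cite{gasieniec,pinwheel}. We are not aware of an earlier two-sided
additive bound that is independent of the streams at loads close to $1$, or of one
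that is combined with exponential security. Our construction rests on the recent
proof of the Koml\'os conjecture by Guo, Fang and Lu \cite{gfl}, in the form given
by Karingula and Lovett \cite{kl}.

As in \cite{liwang}, the attacker knows the sampling strategy but does not observe
its random choices. The intervals are fixed and known to the scheduler. Our
algorithms use finitely supported distributions that we prove to exist, and we do
not address the cost of computing them.

Section \ref{sec:continuous} constructs schedules in continuous time, where frames
may wait. Section \ref{sec:discrete} gives every frame its own time slot. Section
\ref{sec:example} presents an example that matches both upper bounds, and Section
\ref{sec:conclusions} closes with open questions.

\section{The continuous version}
\label{sec:continuous}

We begin with the properties required of a joint schedule. We then prove a
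balancing lemma that leaves enough randomness for security, and use it to build
the schedule.

\subsection{Uniformity, randomness and latency properties}

Fix $\eta\in[0,1)$, $T\ge1$ and $t_p\ge1$. An \emph{instance} is a finite list of
real intervals $t_1,\dots,t_k\in[1,T]$ whose load $\lambda=\sum_j1/t_j$ is at most
$1-\eta$. A \emph{schedule} gives each stream $j$ an increasing sequence
$A_j=\{a_{j,0},a_{j,1},\dots\}$ in $[0,\infty)$. We call $[it_j,(i+1)t_j]$ the
\emph{window} of sample $(j,i)$, and write $\tau_j=\min\{t_p,t_j\}$ and
$\N=\{0,1,\dots\}$. The uniformity properties are those of \cite{liwang}, and must
hold with probability $1$:
\begin{itemize}
\item[U1.] $|a_{j,i+1}-a_{j,i}-t_j|\le t_p$ for all $j,i$.
\item[U2.] $|a_{j,i}-(i+\frac12)t_j|\le t_j/2$ for all $j,i$.
\end{itemize}
The randomness properties strengthen theirs:
\begin{itemize}
\item[R1.] Every $a_{j,i}$ is uniformly distributed on its window.
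\item[R2.] There is a $q$, depending on the instance, such that for every $r$ the
family $(A_j\cap[0,r))_j$ is independent of the family
$(A_j\cap[r+q,\infty))_j$.
\item[R3.] For all measurable $S_1,\dots,S_k\subset[0,\infty)$, with Lebesgue
measures $|S_j|$,
\[
\Prob(A_j\cap S_j=\emptyset\text{ for all }j)
\le\exp\Big(-c\sum_j\frac{\tau_j|S_j|}{t_j^2}\Big).
\]
\end{itemize}

Let $z_0\le z_1\le\cdots$ list the samples of all streams, and let $\mathcal N(I)$
be the number of them in $I$. An analyzer that works in order of arrival starts
frame $n$ at time $\max_{m\le n}(z_m+n-m)$. The schedule has \emph{latency at most
$w$} if this never exceeds $z_n+w$. Equivalently,
\begin{equation}\label{eq:latency}
\mathcal N(I)\le|I|+w+1\quad\text{for every closed interval }I.
\end{equation}

The exponent in R3 has the best possible order even for a single stream with
interval $t\ge16t_p$. This follows from the classical covering argument for
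Lipschitz functions \cite{kt}. Put $m=\lfloor t/(16t_p)\rfloor$ and record
$\lfloor16(a_i-it)/t\rfloor$ for $i=0,m,\dots,(n-1)m$. The first entry has at most
$18$ values and consecutive entries differ by at most $1$, so some record has
probability at least $3^{-n}/18$. That record confines each of the first $nm$
samples to an interval of length $3t/16$. The rest of $[0,nmt-t_p)$ is a set $S$
with $|S|\ge nmt/2$, and it is missed with probability at least
$\frac1{18}\exp(-71t_p|S|/t^2)$.

\subsection{Balancing statement and proof}

The first lemma is Lemma 1.4 of Karingula and Lovett \cite{kl}, with densities in
place of finitely supported distributions. We include their proof in this setting.
For a density $f$, write $\mathrm{TV}(f,a)=\frac12\|f(\cdot+a)-f\|_1$.

\begin{lemma}\label{lem:kl}
Let $f$ be a probability density on $\R^d\times\{0,1\}^{d'}$ that has a finite
mean $\bar f$ and vanishes outside a Borel set $Z$. Let
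$v_1,\dots,v_n\in\R^d\times\{0\}^{d'}$ satisfy $\mathrm{TV}(f,6v_x)\le1/3$. Then
$\bar f+\sum_x\sigma_xv_x\in\conv Z$ for some $\sigma\in\{-1,1\}^n$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $d'$ at once. In finite dimensions the mean of a
distribution lies in the convex hull of any set that carries it, which settles
$n=0$. For $n\ge1$, put $v=3v_n$ and
\[
f^*(y,0)=\tfrac12\max\{f(y+v),f(y-v)\},\qquad
f^*(y,1)=\tfrac12\min\{f(y+v),f(y-v)\}.
\]
This is a probability density with mean $(\bar f,m)$, where
$m=\frac12(1-\mathrm{TV}(f,2v))\ge1/3$. Sorting a pair of numbers is an $\ell_1$
contraction, so $\mathrm{TV}(f^*,(6v_x,0))\le1/3$ for $x<n$. Let $Z^*$ contain
$(y,0)$ when at least one of $y\pm v$ is in $Z$, and $(y,1)$ when both are. By
induction, $(z,m)\in\conv Z^*$ for some $z=\bar f+\sum_{x<n}\sigma_xv_x$.

In such a convex combination, move each point into $Z$ by adding $v$ or $-v$. The
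points that allow both moves have total weight $m$, and their weight may be split.
Hence $z+sv\in\conv Z$ for all $s$ in a closed subinterval of $[-1,1]$ of length
$2m\ge2/3$. This subinterval contains $1/3$ or $-1/3$, which gives $\sigma_n$.
\end{proof}

A single choice of signs would give a predictable schedule. We obtain a
distribution by the minimax argument that Dadush, Garg, Lovett and Nikolov
\cite{dgln} applied to Banaszczyk's theorem. The translation estimate follows
\cite{sv,gfl,kl}. See also \cite{as} for a lower bound on the number of balanced
sign vectors.

\begin{lemma}\label{lem:balance}
There is an absolute constant $\beta\in(0,1)$ with the following property. For any
$v_1,\dots,v_n\in\R^d$ of Euclidean norm at most $1$, there is a random
$\sigma\in\{-1,1\}^n$, distributed like $-\sigma$, such that
$\|\sum_x\sigma_xv_x\|_\infty\le60$ always, and
\begin{equation}\label{eq:product}
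\E\prod_x(1+u_x\sigma_x)^\beta\le1\qquad\text{for all }u\in[-1,1]^n.
\end{equation}
\end{lemma}

\begin{proof}
Call $\sigma$ \emph{good} if $\|\sum_x\sigma_xv_x\|_\infty\le60$. Given a finitely
supported distribution $\rho$ on $\R^n$, put
\[
\Phi(z)=\E_{u\sim\rho}\,e^{-|u|^2/2}\cosh\langle u,z\rangle.
\]
This function is convex and even, and has mean $1$ under the standard Gaussian
density $\gamma$. Thus $\{\Phi\le12\}$ is a symmetric convex set of Gaussian
measure at least $11/12$.

Let $\varphi(y,z)=\sqrt{\gamma(z)}\prod_{r\le d}\cos(\pi y_r/2)$ on
$[-1,1]^d\times\R^n$, and $\varphi=0$ elsewhere. Then $\varphi^2$ is a probability
density. The partial derivatives of $\varphi$ are orthogonal in $L^2$, with norm
$\pi/2$ in each $y$ direction and $1/2$ in each $z$ direction. Let $e_x$ be the
standard basis vectors of $\R^n$. For $a=(v_x,e_x)/10$, Cauchy--Schwarz gives
\[
\mathrm{TV}(\varphi^2,a)\le\|\varphi(\cdot+a)-\varphi\|_2
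\le\|\partial_a\varphi\|_2\le\frac{\sqrt{\pi^2+1}}{20}<\frac16.
\]
Let $f$ be $\varphi^2$ conditioned on $Z=[-1,1]^d\times\{\Phi\le12\}$. It has mean
zero, and $\mathrm{TV}(f,a)\le\frac16+\frac2{12}=\frac13$. Lemma \ref{lem:kl},
applied to the vectors $(v_x,e_x)/60$, gives a good $\sigma$ with
$\Phi(\sigma/60)\le12$.

Since $\rho$ was arbitrary, the minimax theorem gives, for each finite set of
vectors $u$, a distribution on good signs with
\[
\E\cosh(\langle u,\sigma\rangle/60)\le12e^{|u|^2/2}
\]
on that set. By compactness of the simplex, one distribution works for all $u$.
Multiply $\sigma$ by an independent fair sign to make it symmetric.

For $|u|\ge1$ the right side is at most $e^{3|u|^2}$. For $0<|u|\le1$, apply the
bound to $u/|u|$ and use $\cosh(sy)-1\le s^2(\cosh y-1)$ for $0\le s\le1$. This
bounds the left side by $1+19|u|^2$. By symmetry,
$\E e^{\langle u,\sigma\rangle}\le e^{\kappa|u|^2}$ for all $u$, where
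$\kappa=19\cdot60^2$. Finally, $1+y\le e^{y-y^2/4}$ on $[-1,1]$, so the left side
of \eqref{eq:product} is at most $\exp((\kappa\beta^2-\beta/4)|u|^2)$. Take
$\beta=1/(4\kappa)$.
\end{proof}

\subsection{Balanced jittering with reflection}

We keep the reflection of Li and Wang, but replace their random walk by a phase
whose binary digits change slowly. The digits of all streams are chosen together,
from the most significant to the least. Digit-by-digit balancing is a familiar
device in discrepancy theory \cite{lsv}. Here a digit of size $2^h$ must last for
about $2^h/t_p$ samples, so balancing it costs about $\sqrt{2^h/t_p}$ frames.
Spare capacity absorbs $\eta2^h$ frames at that scale, and the largest difference
between the two has order $1/(\eta t_p)$. The parameters below make the
contributions of all scales summable.

The function $\Delta$ in \eqref{eq:delta} is decreasing, and $\Delta(J)=J\ge1$.
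Put
\[
p=\min\{t_p,J\},\qquad D=\Delta(p),\qquad
\ell=pD^2=\min\{T,\,1/(\eta^2p)\},
\]
so that $D\ge p\ge1$. For integers $h\ge-2$, put
\[
B_h=100D^2\max\big\{(2^h/\ell)^{2/3},(2^h/\ell)^{4/3}\big\},\qquad
B_{j,h}=\min\{B_h,\,100t_j/\tau_j\}.
\]
These numbers are at least $1$, because $D^2\ell^{-2/3}=(D/p)^{2/3}\ge1$. Let
$H_j=\lfloor\log_2t_j\rfloor$ and $d_{j,h}=t_j2^{h-H_j}\in[2^h,2^{h+1})$. Let
$\psi(y)=\min\{1,\max\{0,2-2|y|\}\}$.

Stream $j$ has bits $\xi_{j,h,b}\in\{0,1\}$ for $-2\le h\le H_j$ and $b\in\N$. We
call $h$ the \emph{level} of the bit. The samples are
\begin{equation}\label{eq:phase}
\theta_{j,i}=U_{j,i}+\sum_{h=-2}^{H_j}d_{j,h}\sum_{b\ge0}
\xi_{j,h,b}\,\psi\Big(\frac i{B_{j,h}}-b\Big),\qquad
a_{j,i}=it_j+\mathrm{dist}(\theta_{j,i},2t_j\Z),
\end{equation}
where the $U_{j,i}\sim\mathrm{Unif}([0,d_{j,-2}))$ are independent of each other
and of the bits. The distance function performs the reflection.

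Bit $(j,h,b)$ \emph{acts on} sample $(j,i)$ if $|i/B_{j,h}-b|<1$. Each bit acts on
at most $3B_h$ samples. For each level and each parity of $b$, at most one bit
acts on a given sample. The windows on which a bit acts lie within $101T^2$ of the
time $bB_{j,h}t_j$. We call $\lfloor bB_{j,h}t_j/(1000T^2)\rfloor$ its
\emph{epoch}.

Suppose that some bits have been fixed. The \emph{provisional law} $\mu_{j,i}$ is
the law that $a_{j,i}$ would have if all remaining bits were independent and fair.
Let $x=(j,h,b)$ be an unfixed bit acting on $(j,i)$, and let $\mu^+_{j,i}$ and
$\mu^-_{j,i}$ be the provisional laws after setting it to $1$ and to $0$. Setting
$\xi_x=(1+\sigma_x)/2$ changes $\mu_{j,i}$ to $\mu_{j,i}+\sigma_x\nu_{x,i}$, where
$\nu_{x,i}=(\mu^+_{j,i}-\mu^-_{j,i})/2$. Put $\nu_x=\sum_i\nu_{x,i}$.

For a dyadic interval $I$, let $\nu\langle I\rangle$ be the mass that $\nu$ gives
to the left half of $I$ minus the mass that it gives to the right half. The
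\emph{test vector} $v_x$ has the coordinates
\begin{equation}\label{eq:test}
\nu_x([0,s])\quad(s\in2^h\N),\qquad
2^{3(h-r)/4}\nu_x\langle I\rangle\quad(I\text{ dyadic},\ |I|=2^r,\ -1\le r\le h).
\end{equation}
Only finitely many of them are nonzero.

\begin{algorithm}[h]
\caption{Balanced jittering with reflection (continuous version)}
\label{alg:continuous}
\begin{algorithmic}
\REQUIRE An instance and a threshold $t_p\ge1$.
\ENSURE A schedule $A_1,\dots,A_k$.
\FOR{$h=\lfloor\log_2T\rfloor,\dots,-2$, and for each of the two parities in turn}
\STATE Group the bits $(j,h,b)$ with $b$ of this parity by their epoch.
\STATE In each group, independently, draw $\sigma$ from Lemma \ref{lem:balance}
for the vectors $v_x/(10\sqrt{B_h})$.
\STATE Fix $\xi_x=(1+\sigma_x)/2$ for all these bits.
\ENDFOR
\STATE Draw the $U_{j,i}$ and output the samples \eqref{eq:phase}.
\end{algorithmic}
\end{algorithm}

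\begin{theorem}\label{thm:continuous}
For every instance and every $t_p\ge1$, Algorithm \ref{alg:continuous} is well
defined. Its schedule satisfies U1, U2, R1, R2 and R3, and has latency at most
$C_1\Delta(\min\{t_p,J\})$ for an absolute constant $C_1$. Moreover, for all
measurable $g_j\colon[0,\infty)\to[0,1]$,
\begin{equation}\label{eq:security}
\E\prod_{j,i}\big(1-g_j(a_{j,i})\big)
\le\exp\Big(-\frac\beta{201}\sum_j\frac{\tau_j}{t_j^2}\int g_j\Big).
\end{equation}
\end{theorem}

\begin{proof}
We call one pass through the loop a \emph{stage}.

\emph{Provisional laws.} Every level $h\le H_j$ has a bit whose factor $\psi$ in
$\theta_{j,i}$ equals $1$. Suppose that all bits below level $h\le H_j+1$ are
independent and fair. Choose one such bit at each of these levels and condition on
all other bits. Since $d_{j,h'+1}=2d_{j,h'}$, the phase $\theta_{j,i}$ is then
uniform on an interval of length $d_{j,h}$. For $h=H_j+1$ this length is $2t_j$.
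Hence $\mu_{j,i}$ is initially uniform on its window, and
$\mu=\sum_{j,i}\mu_{j,i}$ is initially $\lambda$ times Lebesgue measure.

Now consider a bit $x=(j,h,b)$ at its own stage. An interval of length
$d_{j,h}\le t_j$ is reflected at most once. So $\mu^\pm_{j,i}$ are mixtures of
densities $(1_{I_1}+1_{I_2})/d_{j,h}$, where $I_1$ and $I_2$ are intervals. Each
of the two indicators contributes to $\langle I\rangle$ only when $I$ contains one
of its endpoints in its interior, and then by at most $|I|/(2d_{j,h})$. Therefore
\begin{equation}\label{eq:haar}
\sum_{|I|=2^r}|\nu_{x,i}\langle I\rangle|\le2^{r-h+1}.
\end{equation}
The unfixed part of $\theta_{j,i}$ ranges over a length of at most
$d_{j,-2}+2\sum_{h'=-2}^hd_{j,h'}\le4d_{j,h}$. Thus $\nu_{x,i}$, which has total
mass zero, is carried by a subinterval of its window that is shorter than
$8\cdot2^h$.

\emph{The test vectors are short.} The value $\nu_{x,i}([0,s])$ is at most $1/2$
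in modulus. It is nonzero for at most $8$ points $s\in2^h\N$, all interior to the
window. So the coordinates of the first kind in \eqref{eq:test} contribute at most
$6B_h$ to $|v_x|^2$. An interval of length at most $2^h$ overlaps at most two
windows of stream $j$. By \eqref{eq:haar}, the other coordinates contribute at
most
\[
\sum_{r\le h}2^{3(h-r)/2}\cdot2\cdot3B_h\cdot4^{r-h+1}
=24B_h\sum_{r\le h}2^{(r-h)/2}\le82B_h.
\]
Hence $|v_x|\le10\sqrt{B_h}$. The groups are finite, so Lemma \ref{lem:balance}
applies.

\emph{U1 and U2.} Every sample lies in its window, which is U2. The function
$y\mapsto\sum_b\xi_{j,h,b}\psi(y-b)$ is $2$-Lipschitz, since at most one term
varies at a time. The reflection is $1$-Lipschitz. Consequently
\begin{align*}
|a_{j,i+1}-a_{j,i}-t_j|
&\le\frac12+\sum_h\frac{2d_{j,h}}{B_{j,h}}\\
&\le\frac12+\frac{4p}{100}\sum_{h\in\Z}
\min\Big\{\frac{2^h}\ell,\frac\ell{2^h}\Big\}^{1/3}+\frac{4\tau_j}{100}
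\le\frac12+\frac{40p+4\tau_j}{100}\le t_p.
\end{align*}

\emph{Latency.} A stage at level $h$ adds $\nu=\sum_x\sigma_x\nu_x$ to $\mu$. Each
coordinate in \eqref{eq:test} involves at most two epochs. So the corresponding
coordinates of $\nu$ are at most $E_h=1200\sqrt{B_h}$ in modulus. We claim that
\[
|\nu(I)|\le6E_h2^{3(r-h)/4}\qquad
\text{for dyadic $I$ with $|I|=2^r$ and $-2\le r\le h$}.
\]
For $r=h$ we have $|\nu(I)|\le2E_h$. The halves of $I$ have masses
$(\nu(I)\pm\nu\langle I\rangle)/2$, and $7/2\le6\cdot2^{-3/4}$, so the claim
follows by downward induction.

An interval $I$ with endpoints in $\frac14\N$ splits into at most one interval
with endpoints in $2^h\N$ and at most two dyadic intervals of each length between
$1/4$ and $\min\{|I|,2^h\}$. Hence
\[
|\nu(I)|\le C\sqrt{B_h}\,\min\{1,|I|/2^h\}^{3/4}.
\]
Since $2^h\le T$, we may replace $|I|$ here by $y=\min\{|I|,T\}$. For
$\alpha\in\{1/3,2/3\}$, summing two geometric series gives
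$\sum_h(2^h/\ell)^\alpha\min\{1,y/2^h\}^{3/4}\le C(y/\ell)^\alpha$. After the last
stage, therefore,
\[
\big|\mu(I)-\lambda|I|\big|\le CD(1+z^{2/3}),\qquad z=\min\{|I|,T\}/\ell.
\]
At that point $\mu_{j,i}$ is carried by an interval of length below $1/2$ that
contains $a_{j,i}$. Enlarging or shrinking $I$ by at most $1$ at each end, and
using $D,\ell\ge1$, we obtain
\begin{equation}\label{eq:count}
\big|\mathcal N(I)-\lambda|I|\big|\le CD(1+z^{2/3})
\qquad\text{for every bounded interval }I\subset[0,\infty).
\end{equation}
If $\ell=T$, then $z\le1$. Otherwise $\eta\ell=D$, so $(1-\lambda)|I|\ge Dz$, and
$Cz^{2/3}-z$ is bounded above. In both cases $\mathcal N(I)\le|I|+C_1D$, which
gives \eqref{eq:latency}.

\emph{R1 and R2.} Each sign has conditional mean zero, so no stage changes
$\E\mu_{j,i}$. The final $\mu_{j,i}$ is the conditional law of $a_{j,i}$ given the
bits. This proves R1. The signs of a group can be generated from a private random
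seed and the signs of earlier groups in the same and adjacent epochs. There are
finitely many stages. Hence $a_{j,i}$ depends only on $U_{j,i}$ and on seeds
within a bounded distance of its window. This proves R2.

\emph{R3.} It suffices to prove \eqref{eq:security}, and by monotone convergence
we may assume that the $g_j$ have bounded support. Put
$q_j=\lceil200t_j/\tau_j\rceil\le201t_j/\tau_j$. For each $j$, select a residue
class of indices $i$ modulo $q_j$ whose windows carry at least a fraction $1/q_j$
of $\int g_j$. Since $2B_{j,h}\le q_j$, no bit acts on two selected samples. Put
\[
m_{j,i}=\int(1-g_j)\,d\mu_{j,i}\in[0,1],\qquad
\Psi=\prod_{(j,i)\text{ selected}}m_{j,i}^\beta.
\]
A stage either leaves $m_{j,i}$ unchanged or multiplies it by $1+u_x\sigma_x$,
where $x$ is the bit acting on $(j,i)$. The number $u_x$ is determined by the
earlier stages, and $|u_x|\le1$ because both outcomes are nonnegative. (Take
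$u_x=0$ if $m_{j,i}=0$.) Distinct selected samples use distinct bits, so
\eqref{eq:product} shows that $\E\Psi$ does not increase.

Given all the bits, the samples are independent. Since $m\le m^\beta$ on $[0,1]$,
the left side of \eqref{eq:security} is at most the final value of $\E\Psi$. It is
therefore at most the initial value
\[
\prod_{(j,i)\text{ selected}}
\Big(1-\frac1{t_j}\int_{it_j}^{(i+1)t_j}g_j\Big)^\beta
\le\exp\Big(-\beta\sum_j\frac1{q_jt_j}\int g_j\Big).\qedhere
\]
\end{proof}

\section{The discrete version}
\label{sec:discrete}

We now divide time into unit slots and give each slot to at most one stream. No
frame ever waits in such a schedule.

\subsection{Uniformity and randomness properties}

A \emph{discrete schedule} consists of pairwise disjoint increasing sequences
$A_1,\dots,A_k\subset\N$. The intervals $t_j$ need not be integers. Properties U1
and R2 are unchanged. In R3, the sets $S_j$ are subsets of $\N$ and $|S_j|$ is
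their cardinality. We relax the other two properties as follows:
\begin{itemize}
\item[U2$'$.] $|a_{j,i}-(i+\frac12)t_j|\le t_j/2+t_p$ for all $j,i$.
\item[R1$'$.] $\Prob(r\in A_j)\ge1/(2t_j)$ for all $j$ and all $r\in\N$.
\end{itemize}
Property U2$'$ allows $t_p$ more deviation than the discrete version in
\cite{liwang}. It still forces stream $j$ to have rate exactly $1/t_j$.

\subsection{Queueing and shuffling}

We move each sample to the slot in which the analyzer would reach it. These delays
depend on all the streams and could create blind spots, so we then shuffle the
slots in short blocks. In Algorithm \ref{alg:discrete}, $Q=2\lceil C_0J\rceil$ for
a sufficiently large absolute constant $C_0$.

\begin{algorithm}[h]
\caption{Balanced jittering with reflection (discrete version)}
\label{alg:discrete}
\begin{algorithmic}
\REQUIRE An instance and a threshold $t_p\ge16Q$.
\ENSURE A discrete schedule $A_1,\dots,A_k$.
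\STATE Run Algorithm \ref{alg:continuous} with threshold $t_p/2$, and list all
samples as $z_0<z_1<\cdots$.
\IF{$\lambda<1$}
\STATE Put sample $n$ in slot $y_n=\lfloor\max_{m\le n}(z_m+n-m)\rfloor$.
\ELSE
\STATE Put sample $n$ in slot $y_n=n+Q/2$.
\ENDIF
\STATE Permute each block $X_b=\{2Qb,\dots,2Qb+2Q-1\}$ uniformly and independently.
\STATE Output the slots of each stream in increasing order.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:discrete}
There is an absolute constant $C_2\ge1$ such that, for every instance and every
$t_p\ge C_2\min\{\eta^{-1/2},T^{1/3}\}$, Algorithm \ref{alg:discrete} produces a
discrete schedule that satisfies U1, U2$'$, R1$'$, R2 and R3.
\end{theorem}

\begin{proof}
Choose $C_2$ so that $t_p\ge16Q$. In this proof $a_{j,i}$ denotes a sample of the
continuous schedule. These samples are almost surely distinct. Since $t_p/2\ge J$,
Theorem \ref{thm:continuous} applies with $p=D=J$.

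The integers $y_n$ are strictly increasing, and
\begin{equation}\label{eq:move}
0\le y_n-\lfloor z_n\rfloor\le Q.
\end{equation}
For $\lambda<1$ this is the latency bound. For $\lambda=1$ we have $\eta=0$ and
$\ell=T$, so \eqref{eq:count} applied to $[0,z_n]$ gives $|n-z_n|\le CJ$, which
implies \eqref{eq:move}.

After the shuffle, each sample is within $4Q$ of its continuous time. The
$a_{j,i}$ increase with $i$, so the slot of rank $i$ in stream $j$ is also within
$4Q$ of $a_{j,i}$. As $8Q\le t_p/2$, this gives U1 and U2$'$.

If $a_{j,i}\in[2Qb,2Qb+Q)$, then by \eqref{eq:move} the sample is placed in $X_b$.
By R1, stream $j$ has $Q/t_j$ such samples on average. Each of them reaches a
given slot of $X_b$ with probability $1/(2Q)$, and these events are disjoint. This
proves R1$'$.

For R2, it is enough that $y_n$ be determined by the continuous samples within a
bounded distance of $z_n$. By U2, $\mathcal N(I)\le\lambda|I|+2k$. So if
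$\lambda<1$, terms with $z_m<z_n-(2k+1)/(1-\lambda)$ never attain the maximum
that defines $y_n$. If $\lambda=1$, the rank $n$ is determined by $z_n$ and the
samples whose windows contain $z_n$.

For R3 we use the inequality of Carlen, Lieb and Loss \cite{cll}: the permanent of
an $L\times L$ matrix is at most $L!/L^{L/2}$ times the product of the Euclidean
norms of its rows. For a uniform permutation $\pi$ of an $L$-element set and any
subsets $F_y$ of that set, it gives
\[
\Prob(\pi(y)\notin F_y\text{ for all }y)
\le\prod_y\Big(1-\frac{|F_y|}L\Big)^{1/2}
\le\prod_y\Big(1-\frac{|F_y|}{2L}\Big).
\]
Condition on the continuous schedule and apply this in each block. Take
$F_y=S_j\cap X_b$ if slot $y$ holds a sample of stream $j$, and $F_y=\emptyset$ if
it is empty. Define $g_j=|S_j\cap X_b|/(4Q)$ on $[2Qb,2Qb+Q)$ for each $b$, and
$g_j=0$ elsewhere. The conditional probability of missing every $S_j$ is then at
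most $\prod_{j,i}(1-g_j(a_{j,i}))$. Since $\int g_j=|S_j|/4$ and
$\min\{t_p/2,t_j\}\ge\tau_j/2$, inequality \eqref{eq:security} gives R3.
\end{proof}

\section{An example: streams that cannot share an analyzer}
\label{sec:example}

This section shows that neither theorem can be improved by more than a constant
factor, even if U2 and all the randomness properties are dropped. In the example,
most streams have one common interval and leave little room for a few slower ones.
The pinwheel lower bound in \cite{pinwheel} also uses instances in which almost
all tasks share one deadline. We show that the unused capacity of a schedule
nearly identifies the slow streams, although it has too few possible patterns to
do so. Write $e(y)=e^{2\pi\mathrm iy}$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_3\in(0,1)$ with the following property. If
$t_p\ge1$, $w\ge0$ and $t_p+w\le c_3\Delta(t_p)$, then some instance has no
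schedule that satisfies U1 and has latency at most $w$.
\end{theorem}

\begin{proof}
Let $K$ be a large integer and let $\delta\in(0,1)$ be small. Both are absolute
constants, chosen at the end. The constants $C$, $c_0$ and those in $O(\cdot)$ do
not depend on them. Put
\[
s=t_p+w,\qquad N=\lceil(s/\delta)^2\rceil,\qquad t=24KNt_p,\qquad
c_3=\delta^2/(96K).
\]
Then $1\le s\le\delta\sqrt N$ and $t\le48Ks^2t_p/\delta^2$. The hypothesis gives
$2t\le T$ and $\eta t\le s$.

For $r\in\Z$, let $f_r=1/(2t)+r/(4Nt)$. Each set $R\subset\{1,\dots,N\}$ defines
an instance. It has one slow stream with interval $t_j=1/f_j\in[4t/3,2t)$ for each
$j\in R$, and
\[
M=\Big\lfloor t(1-\eta)-t\sum_{j\in R}f_j\Big\rfloor\ge0
\]
fast streams with interval $t$. We prove that at most $2^{0.6N}$ of these $2^N$
instances have a schedule as in the statement.

\emph{Unused capacity.} Fix such a schedule for $R$, and move the origin so that
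every stream has a sample before time $0$. Put $L=t+t_p$. Let $Y_j(x)$ count the
samples of slow stream $j$ in $[x,x+L]$. For $x\ge0$, every fast stream has a
sample in this interval. By \eqref{eq:latency},
\[
G(x)=G_0-\sum_{j\in R}Y_j(x)\ge0,\qquad\text{where}\quad
0<G_0=L+w+1-M\le t\sum_{j\in R}f_j+4s\le5N.
\]
Put $\Lambda=4KNt$ and $\omega(x)=\max\{0,\min\{x,\Lambda-x\}\}/\Lambda$, and
define
\[
\widehat F(f)=\frac1\Lambda\int_0^\Lambda F(x)\omega(x)e(-fx)\,dx.
\]
The weight $\omega$ is $1/\Lambda$-Lipschitz and has mean $1/4$ on $[0,\Lambda]$.
Both $t/\Lambda$ and $t_p/t$ are at most $\varepsilon=1/(KN)$.

For a slow stream $j$, let
$\Sigma_j(f)=(t/\Lambda)\sum_i\omega(a_{j,i})e(-fa_{j,i})$. Only $O(\Lambda/t)$
samples contribute to $\widehat Y_j$, and $\omega$ varies by $O(\varepsilon)$ over
a length $O(t)$. Hence
\begin{equation}\label{eq:Y}
\widehat Y_j(f)=\chi(f)\Sigma_j(f)+O(\varepsilon),\qquad
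\chi(f)=\frac1t\int_0^Le(fy)\,dy.
\end{equation}
By U1 and a Riemann sum, $\Sigma_j(0)=tf_j/4+O(\varepsilon)$. Also
$\chi(0)=1+O(\varepsilon)$. Therefore
\begin{equation}\label{eq:mass}
\widehat G(0)\le s+O(N\varepsilon)\le C\delta\sqrt N.
\end{equation}

\emph{The spectrum of $G$ nearly determines $R$.} Let $\phi_j$ be the piecewise
linear function with $\phi_j(a_{j,i})=i$, and put $E_j=e(\phi_j)$. Let $f=f_r$
with $1\le r\le N$. Over a gap of length $g$ that starts at $a_{j,i}$, the integral
of $E_j(x)e(-fx)$ equals
\[
e(-fa_{j,i})\,g\,\zeta(fg),\qquad\zeta(y)=\int_0^1e((1-y)v)\,dv.
\]
By U1, $g\zeta(fg)=t_j\zeta(ft_j)+O(t_p)$. Summing over the gaps gives
\[
\widehat E_j(f)=(t_j/t)\zeta(ft_j)\Sigma_j(f)+O(\varepsilon).
\]
Here $ft_j\in[2/3,3/2]$ and $fL\in[1/2,4/5]$, so $|\zeta(ft_j)|$ and $|\chi(f)|$
lie between positive absolute constants. Comparing with \eqref{eq:Y}, we find
\begin{equation}\label{eq:YE}
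\widehat Y_j(f_r)=\alpha_{jr}\widehat E_j(f_r)+O(\varepsilon),\qquad
1/C\le|\alpha_{jr}|\le C.
\end{equation}

Since $f_r-f_j=K(r-j)/\Lambda$, the number $\widehat E_j(f_r)$ is the ordinary
Fourier coefficient of index $K(r-j)$ of
\[
F_j(x)=\omega(x)e(\phi_j(x)-f_jx)
\]
on $[0,\Lambda]$. By U1, $|\phi_j'-f_j|\le t_p/t^2=1/(6\Lambda)$. The argument of
$F_j$ therefore varies by at most $\pi/3$, and $|\widehat E_j(f_j)|\ge1/8$.
Moreover, $F_j$ vanishes at both ends and $|F_j'|\le2/\Lambda$. Parseval's
identity for $F_j'$ and Cauchy--Schwarz give
\[
\sum_{r\ne j}K^2(r-j)^2|\widehat E_j(f_r)|^2\le\pi^{-2},\qquad
\sum_{r\ne j}|\widehat E_j(f_r)|\le1/K.
\]
Integration by parts shows that the constant $G_0$ contributes
$O(N\varepsilon)=O(1/K)$ to $\widehat G(f_r)$. The errors in \eqref{eq:YE}, summed
over $j$, also contribute $O(1/K)$. Put $u_r=\widehat G(f_r)$. Put
$b_r=-\alpha_{rr}\widehat E_r(f_r)$ for $r\in R$, and $b_r=0$ otherwise. We have
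shown that
\begin{equation}\label{eq:signal}
\sum_{r=1}^N|u_r-b_r|\le CN/K,\qquad|b_r|\ge c_0>0\ \text{ for }r\in R.
\end{equation}

\emph{The spectrum of $G$ has a short description.} Define $u_r=\widehat G(f_r)$
for all $r\in\Z$. For $0\le n<4N$, let
\[
V(n)=\sum_{|r|<2N}\Big(1-\frac{|r|}{2N}\Big)u_r\,e\Big(\frac{rn}{4N}\Big)
=\frac1\Lambda\int_0^\Lambda G(x)\omega(x)e(-f_0x)\,
\mathcal K\Big(\frac{n-x/t}{4N}\Big)dx,
\]
where $\mathcal K(y)=\sum_{|r|<2N}(1-|r|/(2N))e(ry)$ is the Fej\'er kernel. It is
nonnegative, and $\sum_n\mathcal K(n/(4N)-y)=4N$ for every $y$. Since $G\ge0$,
inequality \eqref{eq:mass} gives
\[
\sum_n|V(n)|\le4N\widehat G(0)\le C\delta N^{3/2}.
\]
Round the real and imaginary parts of each $V(n)/\sqrt{\delta N}$ toward zero to
an integer, and call the result the \emph{code} of $R$. It is a vector in
$\Z^{8N}$ with $\ell_1$ norm at most $m=\lfloor C\sqrt\delta N\rfloor$. There are
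at most $2^m\binom{8N+m}{m}$ such vectors, which is at most $2^{N/10}$ if $\delta$
is small.

\emph{Counting.} Suppose that $R$ and $R'$ have the same code, and use primes for
the quantities belonging to $R'$. Then $|V(n)-V'(n)|\le3\sqrt{\delta N}$ for all
$n$. Parseval's identity on $\Z/4N\Z$ gives
$\sum_{r=1}^N|u_r-u_r'|^2\le36\delta N$. By \eqref{eq:signal} and Cauchy--Schwarz,
\[
c_0|R\triangle R'|\le\sum_{r=1}^N|b_r-b_r'|\le6\sqrt\delta N+2CN/K.
\]
For $K$ large and $\delta$ small, this gives $|R\triangle R'|\le N/10$. Each code
thus belongs to at most $\sum_{i\le N/10}\binom Ni\le2^{N/2}$ sets. So at most
$2^{0.6N}<2^N$ of the instances have a schedule.
\end{proof}

\begin{corollary}
Let $\eta\in[0,1)$, $T\ge1$, $t_p\ge1$ and $w\ge0$. If $t_p+w\ge C\Delta(t_p)$,
then for every instance one of the two algorithms gives a schedule with latency at
most $w$ and with all the properties in its theorem. If
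$t_p+w\le c_3\Delta(t_p)$, then for some instance U1 alone rules out latency $w$.
In particular, if $1\le t_p\le c_3J$, some instance has no discrete schedule that
satisfies U1.
\end{corollary}

\begin{proof}
If $t_p\ge C_2J$, use Theorem \ref{thm:discrete}. Otherwise
$p=\min\{t_p,J\}\ge t_p/C_2$. Then $\Delta(p)\le C_2\Delta(t_p)$ and
$t_p\le C_2p\le C_2\Delta(p)\le C_2^2\Delta(t_p)$. With $C=C_2^2+C_1C_2$ we get
$w\ge C_1\Delta(p)$, so Theorem \ref{thm:continuous} applies. The second statement
is Theorem \ref{thm:lower}. For the last, a discrete schedule has latency $0$, and
$t_p\le c_3J$ implies $t_p\le c_3\Delta(t_p)$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We determined, up to absolute constants, the worst-case trade-off between
irregularity, latency and load for streams that share an analyzer. For $t_p\ge1$
and unrestricted intervals, the boundary lies where $\eta\,t_p(t_p+w)$ is a
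constant. The lower bound holds for schedules with no security at all, and the
upper bound is attained by schedules with exponential security on all streams at
once. Two questions remain open. One is whether the distribution in Lemma
\ref{lem:balance} can be sampled efficiently. The other is whether the same
trade-off holds when streams join and leave without notice.

\begin{thebibliography}{99}
\small
\bibitem{as} E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy
theory. arXiv:2609.20785, 2026.

\bibitem{bps} Z. Brakerski and B. Patt-Shamir. Jitter-approximation tradeoff for
periodic scheduling. \emph{Wireless Networks} 12, 2006.

\bibitem{cll} E. Carlen, E. H. Lieb and M. Loss. An inequality of Hadamard type
for permanents. \emph{Methods and Applications of Analysis} 13, 2006.

\bibitem{dgln} D. Dadush, S. Garg, S. Lovett and A. Nikolov. Towards a
constructive version of Banaszczyk's vector balancing theorem. \emph{Theory of
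Computing} 15, 2019.

\bibitem{frisch} J. Frisch, W. Hann-Caruthers and P. Vahidi Ferdowsi.
Quasi-regular sequences. arXiv:1909.13320, 2019.

\bibitem{gasieniec} L. G\c{a}sieniec, T. Jurdzi\'nski, R. Klasing, C. Levcopoulos,
A. Lingas, J. Min and T. Radzik. Perpetual maintenance of machines with different
urgency requirements. \emph{Journal of Computer and System Sciences} 139, 2024.

\bibitem{gfl} S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total
variation. arXiv:2609.11189, 2026.

\bibitem{hosseini} H. Hosseini, B. Xiao, A. Clark and R. Poovendran. Attacking
automatic video analysis algorithms: a case study of Google Cloud Video
Intelligence API. \emph{Workshop on Multimedia Privacy and Security}, 2017.

\bibitem{kl} S. R. Karingula and S. Lovett. An elementary proof of the Koml\'os
conjecture. arXiv:2609.20979, 2026.

\bibitem{kst} D. Kempe, L. J. Schulman and O. Tamuz. Quasi-regular sequences and
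optimal schedules for security games. \emph{SODA}, 2018.

\bibitem{kingman} J. F. C. Kingman. The single server queue in heavy traffic.
\emph{Proceedings of the Cambridge Philosophical Society} 57, 1961.

\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh
Nauk} 14, 1959.

\bibitem{liwang} H. Li and P. Wang. Adversarially robust frame sampling with
bounded irregularities. arXiv:2002.01147, 2020.

\bibitem{lsv} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of
set-systems and matrices. \emph{European Journal of Combinatorics} 7, 1986.

\bibitem{pinwheel} Pinwheel density for large minimum periods and Bamboo Garden
Trimming. Preprint, arXiv:2612.50834.

\bibitem{sv} G. Smirnov and R. Vershynin. Discrepancy and Fisher information.
arXiv:2605.13107, 2026.

\bibitem{tijdeman} R. Tijdeman. The chairman assignment problem. \emph{Discrete
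Mathematics} 32, 1980.
\end{thebibliography}

\end{document}
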